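# Lossless Acceleration of Multiclass AUC Risks: Classification and Algorithms

Claude

*Autonomous unpublished manuscript*

**Abstract.** Multiclass AUC optimization minimizes a surrogate loss $\ell$ summed over all $P$ ordered pairs of instances with different labels. For the exponential, squared and hinge losses, this sum can be evaluated exactly without visiting every pair. We ask which other losses allow this, and we answer the question for every loss given piecewise by elementary formulas. With $N$ instances in a fixed number of balanced classes, we show that: (i) $O(N)$ numerical operations suffice, apart from sorting, if and only if $\ell$ is piecewise an exponential polynomial; (ii) $O(N^{2-\varepsilon})$ operations suffice for some $\varepsilon>0$ if and only if $\ell''$ is piecewise a quotient of exponential polynomials; (iii) every other loss needs $\Omega(N^2/\log N)$ operations. The lower bounds are unconditional. They hold even when branching is free and any smooth function of boundedly many arguments costs one step. In case (iii), a program built from arithmetic and the standard elementary functions must call these functions at least $P$ times, however much arithmetic it performs. For example, the logit loss has an exact $O(N\log^2N)$ algorithm, whereas the $3/2$-norm hinge loss needs one call for every pair.

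**Index Terms:** AUC Optimization, Surrogate Losses, Algebraic Complexity.

## 1 Introduction

AUC (Area Under the ROC Curve) evaluates a scoring function by how often it orders two instances of different classes correctly. Its multiclass version, the M metric [2], gives every pair of classes the same weight, which makes it suitable for imbalanced data. Yang et al. [1] developed a framework for optimizing this metric through a surrogate loss $\ell$. The resulting empirical risk has quadratically many terms.

For three losses, Yang et al. remove this cost without changing the value of the risk. They factorize the exponential loss, use a graph Laplacian for the squared loss, and sort the scores for the hinge loss. Their list of surrogates also includes the logit, $q$-norm hinge and distance-weighted losses. For general losses they remark that lossless acceleration is impossible, and they turn to polynomial approximation [1, App. G.4]. The remark comes without a proof or a model of computation. It suggests the following question:

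> *Exactly which surrogate losses admit lossless acceleration?*

There are three difficulties. **(a)** The known accelerations use different devices, so a lower bound must allow very general algorithms. **(b)** Such a bound must lead to a condition that can be read from the formula for $\ell$. **(c)** Every loss satisfying the condition needs an algorithm, even when the matrix of pairwise losses has full rank.

For **(a)**, Sec. 4 studies the Hessian of the risk. It has a separate entry for every pair, yet a computation with $s$ steps expresses all these entries as polynomials in $O(s)$ quantities. A short computation therefore forces polynomial relations among them.

For **(b)**, Sec. 5 shows that the required relations cannot hold for a closed-form loss unless $\ell''$ is a quotient of exponential polynomials.

For **(c)**, Sec. 6 puts every remaining loss into a normal form and evaluates it by fast polynomial arithmetic.

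Our contributions are as follows:

- **Classification.** We determine which closed-form losses have linear cost and which have truly subquadratic cost. All others have quadratic cost up to one logarithm.
- **Lower Bounds.** The bounds need no complexity conjecture and allow arbitrary smooth gates. For elementary operations, we prove the exact bound of one function call per pair.
- **Fast Algorithms.** We give exact loss and gradient algorithms for the whole tractable class. They take near-linear time for the logit, sigmoid and distance-weighted losses.

## 2 Related Work

**Acceleration of AUC Risks.** Exact methods have been developed one loss at a time: for the exponential loss [3], the hinge loss [4], the three multiclass risks of [1], and the squared hinge loss [5]. Other losses are usually approximated [1], [6], [7]. We know of no earlier classification of the losses that admit exact acceleration.

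**Exact Algebraic Summation.** Fast multipoint evaluation gives near-linear algorithms for Cauchy-type sums [8]. Exact subquadratic summation of a multivariate rational function appears in [9]. Grouping terms into polynomials and evaluating them by rectangular matrix multiplication [11] is the polynomial method of Williams [10]. Our algorithms combine these tools. Our main point is that, among closed-form losses, they cover every case in which truly subquadratic evaluation is possible.

**Lower Bounds.** The closest earlier result is due to Shamos and Yuval [12], who showed that the mean distance of planar points needs one square root per pair. Grigoriev, Singer and Yao [13], extending work of Ja'Ja', count roots and exponentiations through cyclic towers of Galois groups. Our Thm. 4 uses this idea. It applies to every closed-form loss outside an explicit class, whether algebraic or transcendental. Our other lower bounds do not depend on a list of permitted functions at all.

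Counting independent products of matrix entries is the method of Shoup and Smolensky [14]; see also [15]. Differentiating a circuit and restricting a branching program to an open set are standard steps, recently used for transformers in [16], [17]. Kernel classifications such as [18] concern approximation in growing dimension and rest on complexity conjectures. Our problem is exact and one-dimensional.

## 3 Lossless Acceleration: An Overview

### 3.1 Preliminary

**Basic Notations.** There are $N$ instances in $N_C\ge2$ classes of sizes $n_i\ge1$, and $n_{\min}=\min_i n_i$. The labels are fixed. The input is the score matrix $z\in[0,1]^{N\times N_C}$, with entries $f^{(i)}(\boldsymbol x_m)$. An entry in column $i$ is *positive* if its instance has label $i$, and *negative* otherwise.

A *pair* $e=(u,v)$ consists of a positive entry $u$ and a negative entry $v$ of the same column. If their instances have labels $i$ and $j$, put $t_e=z_u-z_v$ and $\omega_e=1/(n_in_j)$. The empirical risk of [1] is
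$$\hat R_\ell(z)=\sum_e\omega_e\,\ell(t_e).$$
To express the dependence on class sizes, write
$$W[\varphi(n)]=\sum_{i=1}^{N_C}(N-n_i)\,\varphi(n_i).$$
The number of pairs is $P=W[n]$, and $W[1]=(N_C-1)N$.

**Losses.** An *exponential polynomial* is a finite sum $\sum_k p_k(t)e^{\lambda_kt}$ with $p_k\in\mathbb C[t]$ and $\lambda_k\in\mathbb C$. Let $\mathcal F$ be the field of quotients of exponential polynomials.

**Definition 1 (Closed-Form Loss).** A function is *elementary near $t_0$* if it extends holomorphically to a disc $U$ about $t_0$ and belongs to a field obtained from $\mathbb C(t)$ by adjoining finitely many meromorphic functions on $U$. Each adjoined function must be algebraic over the preceding field, or an exponential or logarithm of one of its elements.

A loss $\ell:[-1,1]\to\mathbb R$ has *closed form* if finitely many breakpoints, including $\pm1$, divide its domain into open pieces, on each of which $\ell$ is real-analytic and elementary near some point. Its values at the breakpoints are arbitrary.

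**Computation.** Our algorithms run on a *real machine*. It has exact real arithmetic, comparisons, and *calls* to $\exp$, $\log$, $\sin$, $\cos$, $\arctan$ and fixed real powers of positive numbers. Constants depending only on $\ell$ and the class sizes are precomputed. For lower bounds we allow much more.

**Definition 2 (Cost).** Fix a constant $\kappa\ge2$. A *circuit* is a finite sequence of gates, some of which are designated as outputs. Each gate applies an arbitrary real $C^2$ function with open domain to at most $\kappa$ inputs or earlier gates.

A *scheme of size $s$* is a countable family of circuits with at most $s$ gates each, such that at every input some member is defined and returns the correct value. The *cost* of $\hat R_\ell$, or of $\nabla\hat R_\ell$, is the least size of a scheme for it. For the gradient, correctness is required only where $\ell$ is differentiable at every $t_e$.

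The possible runs of a program form a scheme, so cost is a lower bound on running time. A scheme pays nothing for sorting or branching, and it may evaluate a smooth piece of $\ell$ in one step. **Every bound below applies both to the loss and to the gradient.**

### 3.2 Motivation

The algorithms of [1] exploit the finite rank of $\ell(a-b)$ on each piece. Here a *finite-rank kernel* is a finite sum $\sum_r\phi_r(a)\psi_r(b)$ with continuous factors. Finite rank is not necessary for acceleration.

**Example 1.** For the logit loss,
$$\sum_{p,q}\log\big(1+e^{-(a_p-b_q)}\big)=\sum_p\log D(e^{-a_p}),\qquad D(x)=\prod_q(1+e^{b_q}x).$$
The polynomial $D$ can be expanded and evaluated at all the points $e^{-a_p}$ in near-linear time.

A similar computation works for $(2-t)\log(2-t)$. We will see that no such acceleration exists for $(2-t)^2\log(2-t)$. Both functions are analytic, convex and decreasing on $[-1,1]$, so the usual properties of surrogates do not distinguish them.

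### 3.3 Main Result and the Roadmap

**Definition 3 (Types).** A closed-form loss has:

- **Type I** if it is an exponential polynomial on every piece;
- **Type II** if it is not of Type I and $\ell''\in\mathcal F$ on every piece;
- **Type III** otherwise.

**Theorem 1 (Classification).** *Let $\ell$ have closed form. The following hold for all class sizes, with constants depending only on $\ell$ and $\kappa$.*

*(a) For Type I, the cost is $O(N_CN)$. The running time on a real machine, including sorting, is $O(W[\log 2n])$.*

*(b) For Type II, the cost is $\Omega(N_CN\sqrt{\log n_{\min}})$. For some $\varepsilon>0$, a real machine achieves time $O(W[n^{1-\varepsilon}])$ with $O(N_CN)$ calls.*

*(c) For Type III, the cost is $\Omega(P/\log P)$. Every real-machine program makes at least $P$ calls on some input.*

**Corollary 1 (Complexity Gap).** *Fix $N_C$ and let the classes have equal sizes. A closed-form loss has cost $O(N)$ if and only if it has Type I. Moreover, the following are equivalent:*

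1. *the cost is $o(N^2/\log N)$;*
2. *a real machine achieves time $O(N^{2-\varepsilon})$ for some $\varepsilon>0$;*
3. *$\ell''$ is piecewise a quotient of exponential polynomials.*

**Roadmap.** The lower bound in (b) follows from Thm. 2(a). Part (c) follows from Thm. 3 and Thm. 4. All upper bounds follow from Thm. 5.

## 4 Lower Bounds for General Surrogate Losses

This section makes no closed-form assumption. Its proofs are in Appendix A.

Let $\ell$ be $C^2$ on an open interval $I\subset(-1,1)$. Choose open intervals $I^+,I^-\subset(0,1)$ with $I^+-I^-\subset I$. The *test box* consists of the inputs whose positive entries lie in $I^+$ and whose negative entries lie in $I^-$. Put $g=\ell''$ and $g_e=g(t_e)$. On the test box,
$$\frac{\partial^2\hat R_\ell}{\partial z_u\,\partial z_v}=-\omega_e\,g_e\qquad\text{for every pair }e=(u,v).\tag{1}$$

**Lemma 1 (Hessian of a Scheme).** *For any scheme of size $s$, one of its circuits is correct throughout a nonempty open box $Q$ inside the test box. Moreover, there is a map $y:Q\to\mathbb R^w$, where $w=(\kappa+\kappa^2)s$, such that for every constant vector $c$,*
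$$\nabla^2\hat R_\ell(z)\,c=\Phi_c(y(z))\qquad(z\in Q).$$
*Here $\Phi_c$ is a polynomial map of degree at most $2s$ that can be computed with $O(s)$ additions and multiplications.*

Hence a short computation makes the functions $g_e$ dependent. The next lemma quantifies this.

**Lemma 2 (Independence Implies Cost).** *In the setting of Lem. 1:*

*(a) if the $2^P$ products $\prod_{e\in S}g_e$ are linearly independent on $Q$, then $s=\Omega(P/\log P)$;*

*(b) if the $g_e$ are algebraically independent on $Q$, then $s=\Omega(P)$.*

These lemmas lead to necessary conditions for both kinds of acceleration.

**Theorem 2 (Necessary Conditions).**

*(a) If $\ell$ is real-analytic on $I$ and is not an exponential polynomial there, its cost is $\Omega(N_CN\sqrt{\log n_{\min}})$.*

*(b) Let $\ell$ be $C^2$ on $I$. If there is no open rectangle on which $\ell''(a-b)$ is a quotient of two finite-rank kernels, its cost is $\Omega(P/\log P)$.*

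*The constants depend only on $\kappa$.*

## 5 Lower Bounds for Closed-Form Losses

### 5.1 Independence of the Pairs

Suppose now that $g$ is elementary near a point of $I$, with disc $U$. Shrink $I$ so that $I\subset U$. We regard the $g_e$ as holomorphic functions on a small polydisc about a point of $Q$. Let $\mathcal F_z$ be the field generated over $\mathbb C$ by all $z_u$ and all $e^{\lambda z_u}$, $\lambda\in\mathbb C$, where $u$ ranges over all entries.

The $P$ differences $t_e$ satisfy many linear relations. Nevertheless, the values $g_e$ are independent in the following sense.

**Proposition 1 (Independence).** *Suppose $g$ is elementary and $g\notin\mathcal F$.*

*(a) If $g$ is transcendental over $\mathcal F$, the $g_e$ are algebraically independent over $\mathcal F_z$.*

*(b) If $g$ is algebraic over $\mathcal F$, let $M$ be the Galois closure over $\mathcal F_z$ of the field generated by all $g_e$. There are an integer $r\ge2$ and commuting elements $\sigma_e\in\operatorname{Gal}(M/\mathcal F_z)$ such that $\sigma_e$ fixes every $g_{e'}$ with $e'\ne e$, and the orbit of $g_e$ under $\sigma_e$ has exactly $r$ elements.*

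### 5.2 Consequences for Computation

Combining Prop. 1 with Lem. 2 gives the bound for arbitrary smooth gates.

**Theorem 3 (Arbitrary Gates).** *Suppose $\ell''$ is elementary near a point of $(-1,1)$ and does not belong to $\mathcal F$ there. Then the cost is $\Omega(P/\log P)$. If $\ell''$ is transcendental over $\mathcal F$, the cost is $\Omega(P)$.*

On a real machine we obtain a bound without a logarithm or an unspecified constant.

**Theorem 4 (One Call per Pair).** *Under the first hypothesis of Thm. 3, every real-machine program for $\hat R_\ell$ or $\nabla\hat R_\ell$ makes at least $P$ calls on some input. This holds regardless of the number of arithmetic operations and comparisons.*

The bound is attained. For the $q$-norm hinge loss with noninteger $q>1$, the direct double loop uses one power per pair, and no program can save even one call in the worst case. The proofs for this section are in Appendix B.

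## 6 Efficient Computations

### 6.1 A Normal Form

It remains to accelerate Types I and II. The first step is to recover $\ell$ from the condition on $\ell''$.

**Lemma 3 (Normal Form).** *Let $\ell$ have Type I or II. After adding finitely many breakpoints, $\ell$ is on each piece a finite sum of terms*
$$\frac{A(t)}{B(t)}\qquad\text{and}\qquad(\alpha+\beta t)\log B(t).\tag{2}$$
*Here $\alpha,\beta\in\mathbb C$, the functions $A,B$ are exponential polynomials, $B$ has no zero on the piece, and $\log B$ is a continuous branch. The derivative $\ell'$ has the same form with every $\beta=0$.*

We call a normal form *single-scale* if each $B$ is a polynomial in $t$ or a polynomial in one exponential $e^{\lambda t}$. The choice may vary from term to term.

### 6.2 Acceleration Algorithms

Quotients can be added over a common denominator, and a sum of logarithms is the logarithm of a product. The factor $t=a-b$ in (2) splits into a row weight and a column weight. These observations give the following result, proved in Appendix C.

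**Theorem 5 (Lossless Acceleration).** *For a loss of Type I or II, a real machine computes $\hat R_\ell$ and $\nabla\hat R_\ell$ exactly, using $O(N_CN)$ calls, within the following bounds.*

*(a) For Type I, it uses $O(N_CN)$ numerical operations and total time $O(W[\log2n])$.*

*(b) In general, it takes time $O(W[n^{1-\varepsilon}])$ for some $\varepsilon=\varepsilon(\ell)>0$.*

*(c) For a single-scale normal form, it takes time $O(W[\log^32n])$. This improves to $O(W[\log^22n])$ if one such formula, with no $B$ vanishing, holds on all of $[-1,1]$.*

### 6.3 Summary

Tab. 1 applies the classification. It includes all the loss families in Corollary 1 of [1].

**Table 1.** Exact loss and gradient evaluation.

| Loss | Type | Time |
|---|---|---|
| exponential, squared | I | $O(N_CN)$ [1] |
| hinge, generalized hinge, $(1-t)_+^q$ with integer $q\ge2$ | I | $O(N_CN\log N)$ |
| logit, sigmoid, $(2-t)\log(2-t)$ | II | $O(N_CN\log^2N)$ |
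| distance-weighted | II | $O(N_CN\log^3N)$ |
| $(1-t)_+^q$ with rational noninteger $q>1$; $\sqrt{1+t^2}-t$ | III | $\Theta(P)$ |
| $(1-t)_+^q$ with irrational $q>1$; $(2-t)^2\log(2-t)$ | III | $\Theta(P)$, even with arbitrary gates |
| focal, $(1+e^t)^{-\gamma}\log(1+e^{-t})$ with $\gamma>0$ | III | $\Theta(P)$, even with arbitrary gates |

The types can be checked by analytic continuation. Exponential polynomials are entire, so a pole of $\ell''$ excludes Type I. Elements of $\mathcal F$ are meromorphic on $\mathbb C$, so a branch point of $\ell''$ implies Type III. In the last two rows, $\ell''$ has infinitely many branches and is therefore transcendental over $\mathcal F$.

**Remark 1.** These results concern exact real computation with the scores as independent inputs. They do not obstruct the approximations in [1], [6], [7]. We make no claim about the floating-point stability of the algorithms, and we report no experiments.

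## 7 Conclusion

We have determined which closed-form surrogates admit lossless acceleration of the multiclass AUC risk. Linear cost corresponds to piecewise exponential polynomials. Truly subquadratic cost corresponds to a second derivative that is piecewise a quotient of exponential polynomials. Every other such loss needs one elementary call per pair, and nearly quadratic work with any smooth gates. Two quantitative questions remain open: whether every Type II loss has near-linear cost, and whether the logarithm in Thm. 3 can be removed in the algebraic case.

## Appendix A: Lower Bounds for General Losses

### A.1 Preliminary

We use two standard results.

**Fact 1 (Strassen's Degree Bound [20, Ch. 8]).** If a polynomial map on $\mathbb C^w$ is computed with $L$ multiplications and any number of linear operations, the Zariski closure of its image is irreducible, of dimension at most $w$ and degree at most $2^L$.

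**Fact 2 (Hilbert Function Bound [21]).** On an irreducible affine variety of dimension $\delta$ and degree $\Delta$, the polynomials of degree at most $D$ span a space of functions of dimension at most $\Delta\binom{D+\delta}{\delta}$.

### A.2 Proof of Lemma 1

For each circuit, consider the points of the test box at which it is defined and correct. These countably many sets cover the box. By Baire's theorem, one of them is dense in a nonempty open set. The domain of that circuit is open, and both the circuit and its target are continuous. Hence they agree on an open box $Q$.

Write a gate as $x=\varphi(x_1,\dots,x_j)$. Let $y(z)$ list the values of the partial derivatives $\varphi_p$ and $\varphi_{pq}$ at all gates, padded with zeros to length $w$. We use the usual differentiation recurrences [19]. A dot denotes differentiation in the direction $c$, so that
$$\dot z=c,\qquad \dot x=\sum_p\varphi_p\,\dot x_p.$$
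If the circuit computes the gradient, the dotted outputs are $\nabla^2\hat R_\ell\,c$.

If it computes the loss, give the output the adjoint value $1$ and all other nodes the initial value $0$. All dotted adjoints start at $0$. Traverse the gates backwards, performing
$$\bar x_p\mathrel{+}=\bar x\,\varphi_p,\qquad 
\dot{\bar x}_p\mathrel{+}=\dot{\bar x}\,\varphi_p+\bar x\sum_q\varphi_{pq}\,\dot x_q.$$
At the inputs, $\bar z=\nabla\hat R_\ell$ and $\dot{\bar z}=\nabla^2\hat R_\ell\,c$.

In both cases, the recurrences use $O(s)$ additions and multiplications in the entries of $y$. Each resulting monomial takes its factors from at most two directed paths, with one factor per gate on each path. Its degree is therefore at most $2s$. ∎

### A.3 Proof of Lemma 2

By (1) and Lem. 1, applied to coordinate vectors, each $g_e$ is a polynomial of degree at most $2s$ in the $w$ entries of $y$. Any $w+1$ polynomials in $w$ variables are algebraically dependent. This gives $P\le w$ in case (b).

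In case (a), each product is a polynomial in $y$ of degree at most $2sP$. Hence
$$2^P\le(2sP+1)^w.$$
Either $s>P$, or $w\ge P/\log_2(2P^2+1)$. ∎

### A.4 Proof of Theorem 2

Take a scheme of size $s$, and let $Q,y,w$ be given by Lem. 1.

**Proof of (a).** The function $g$ is not an exponential polynomial, so it satisfies no nontrivial homogeneous linear differential equation with constant coefficients. By analyticity, $g,g',g'',\dots$ are linearly independent on every subinterval of $I$.

Let $k=(N_C-1)N$ be the number of negative entries. By (1), the output depends on each of them on $Q$. Each is thus an argument of some gate, and $k\le\kappa s\le w$. We may assume $n_{\min}\ge2$. Put $\tau=\lfloor\sqrt{\log_2n_{\min}}\rfloor\ge1$.

*Step 1: choosing $\tau$ directions.* Fix $b_0\in I^-$. For column $i$, consider
$$\det\big[g^{(j)}(z_u-b_0)\big]_{0\le j<n_i,\ u\text{ positive in column }i}.$$
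This is an analytic function on $(I^+)^{n_i}$. It is not identically zero, since the derivatives of $g$ are independent. Freeze all positive entries at values allowed by $Q$ for which all these determinants are nonzero.

The first $n_i$ Taylor coefficients of $\sum_uc_u\,g(z_u-b)$ at $b=b_0$ can now be prescribed freely. So there are vectors $c^{(0)},\dots,c^{(\tau-1)}$, supported on the positive entries, such that for each $i$ and $j$,
$$h_{i,j}(b)=\sum_{u\text{ positive in column }i}c^{(j)}_u\,g(z_u-b)$$
vanishes at $b_0$ to order exactly $2^{\tau j}$. This is possible because $2^{\tau(\tau-1)}<n_i$.

*Step 2: many independent functions.* For fixed $i$, the $2^{\tau^2}$ monomials
$$\prod_{j=0}^{\tau-1}h_{i,j}^{\,d_j},\qquad 0\le d_j<2^\tau,$$
have distinct orders of vanishing at $b_0$. They are therefore linearly independent on $I^-$, and by analyticity on each of its subintervals.

For every negative entry $v$, choose one such monomial for its column and evaluate it at $z_v$. Multiply over $v$. Since the variables $z_v$ are independent, the resulting $2^{k\tau^2}$ functions are linearly independent.

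*Step 3: counting.* If $v$ is a negative entry of column $i$, the $v$-th coordinate of $\nabla^2\hat R_\ell\,c^{(j)}$ is a nonzero constant times $h_{i,j}(z_v)$. Indeed, the weight $\omega_{(u,v)}$ depends only on $v$. The functions of Step 2 are thus polynomials of degree at most $D=k\tau2^\tau$ in the coordinates of $\Phi(y(z))$, where $\Phi=(\Phi_{c^{(j)}})_{j<\tau}$.

The map $\Phi$ uses $O(\tau s)$ multiplications. Facts 1 and 2, together with $k\le w$, give
$$2^{k\tau^2}\le2^{O(\tau s)}\binom{D+w}{w}\le2^{O(\tau s)}\big(3(1+\tau2^\tau)\big)^w=2^{O(\tau s)}.$$
Hence $s=\Omega(k\tau)$.

**Proof of (b).** By Lem. 2(a), it suffices to show that no nonzero multilinear polynomial in the $g_e$ vanishes on $Q$. Suppose one does, and choose one involving the fewest variables. Write the relation as
$$H_1g_e+H_0=0,$$
where $H_0,H_1$ are multilinear polynomials in the other $g_{e'}$ and $H_1\ne0$. By minimality, $H_1$ is nonzero at some point of $Q$.

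Let $e=(u,v)$, and freeze all other entries at that point. Every $g_{e'}$ with $e'\ne e$ depends on at most one of $z_u,z_v$. Thus $H_0$ and $H_1$ become finite-rank kernels, and $g(z_u-z_v)=-H_0/H_1$ on an open rectangle. This contradicts the hypothesis. ∎

## Appendix B: Lower Bounds for Closed-Form Losses

### B.1 Preliminary

Write $\nu=NN_C$ for the number of input variables.

**Fact 3 (Ax's Theorem [22, Thm. 3]).** Let $y_1,\dots,y_m$ be holomorphic on a polydisc and $\mathbb Q$-linearly independent modulo constants. Then
$$\operatorname{trdeg}_{\mathbb C}\mathbb C(y_1,\dots,y_m,e^{y_1},\dots,e^{y_m})\ge m+\operatorname{rank}(\partial y_j/\partial z_u).$$

**Fact 4 (Unramified Covers [23, X.3.1, XII.5.1]).** Let $X=\mathbb C\times(\mathbb C^*)^p$, with coordinates $t,x_1,\dots,x_p$. A finite extension of $\mathbb C(X)$ that is unramified along every prime divisor of $X$ embeds over $\mathbb C(X)$ in $\mathbb C(t,x_1^{1/m},\dots,x_p^{1/m})$ for some $m$.

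Indeed, purity of the branch locus makes the normalization of $X$ in the extension étale over $X$. By the Riemann existence theorem, this cover corresponds to a finite-index subgroup of $\pi_1(X)=\mathbb Z^p$. Such a subgroup contains some $m\mathbb Z^p$.

For $\mathbb Q$-linearly independent numbers $\lambda_1,\dots,\lambda_p$, we use the fields
$$L_0=\mathbb C(t,e^{\lambda_1t},\dots,e^{\lambda_pt}),\qquad F_0=\mathbb C(z_u,e^{\lambda_kz_u}:\ \text{all }u,\ k\le p).$$
The displayed generators are algebraically independent. Thus $L_0=\mathbb C(X)$ and $F_0=\mathbb C(X^\nu)$. Substituting $t=t_e$ embeds $L_0$ in $F_0$.

### B.2 Proof of Proposition 1

**Proof of (a).** An algebraic relation over $\mathcal F_z$ involves only a finite set $\Lambda$ of frequencies $\lambda$. We may assume $1\in\Lambda$. Extend an elementary tower containing $g$ by adjoining $e^{\lambda t}$ for all $\lambda\in\Lambda$, and call its top field $T$.

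Each exponential or logarithmic step supplies a function $y$ such that both $y$ and $e^y$ lie in the new field. Let $V$ be the $\mathbb Q$-span of these functions modulo constants, and let $m=\dim V$. A step whose $y$ lies in the span of the earlier ones is algebraic. Hence $\operatorname{trdeg}_{\mathbb C}T\le m+1$.

Choose a basis $y_1,\dots,y_m$ of $V$ whose first $p\ge1$ elements are $y_k=\lambda_kt$ and span all affine elements of $V$. Define $L_0,F_0$ from these $\lambda_k$, and put $q=m-p$. The field $L=T(y_k,e^{y_k}:k\le m)$ is algebraic over $T$, so $\operatorname{trdeg}_{L_0}L\le q$. Since $g$ is transcendental over $L_0$, there is a transcendence basis $S$ of $L/L_0$ with $g\in S$ and $|S|\le q$.

*Claim.* The $\nu p+qP$ functions
$$\lambda_kz_u\quad(k\le p),\qquad y_k(t_e)\quad(k>p)$$
are $\mathbb Q$-linearly independent modulo constants.

Suppose a rational combination is constant, and let $c_{k,e}$ be the coefficient of $y_k(t_e)$. Applying $\partial_u\partial_v$ for $e=(u,v)$ gives $\sum_{k>p}c_{k,e}y_k''=0$. Thus $\sum_{k>p}c_{k,e}y_k$ is affine, and the choice of basis forces $c_{k,e}=0$. The remaining coefficients vanish because the $\lambda_k$ are independent. This proves the claim.

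The Jacobian of these functions has rank $\nu$. Let $\mathcal L$ be the field generated by $F_0$ and all $h(t_e)$ with $h\in L$. Fact 3 gives
$$\operatorname{trdeg}_{F_0}\mathcal L\ge(\nu p+qP+\nu)-\nu(p+1)=qP.$$
On the other hand, $\mathcal L$ is algebraic over the field generated by $F_0$ and the at most $qP$ functions $h(t_e)$, $h\in S$. These functions must therefore be algebraically independent over $F_0$.

In particular, the $g_e$ are independent over the algebraic closure of $F_0$. This closure contains $e^{\lambda z_u}$ for every $\lambda\in\Lambda$, which excludes the proposed relation.

**Proof of (b).** Let $H$ be the monic minimal polynomial of $g$ over $\mathcal F$. Its degree is at least two. Let $H_e$ be obtained by substituting $t=t_e$ in its coefficients, and let $\widetilde M\supseteq M$ be the splitting field of $\prod_eH_e$ over $\mathcal F_z$. It suffices to construct the automorphisms on $\widetilde M$ and restrict them to $M$.

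The field $\mathcal F_z$ is the directed union of the fields $F_0$, as $\lambda_1,\dots,\lambda_p$ ranges over bases of finitely generated subgroups of $\mathbb C$. We can therefore choose the $\lambda_k$ so that $H$ has coefficients in $L_0$, and the splitting field $M'$ of $\prod_eH_e$ over $F_0$ satisfies $[M':F_0]=[\widetilde M:\mathcal F_z]$. Restriction then identifies the two Galois groups, so we work with $M'/F_0$.

*Step 1: a branch divisor for one pair.* Let $M_0$ be the splitting field of $H$ over $L_0$. If it were unramified along every prime divisor of $X$, Fact 4 would make $H$ split over some field $\mathbb C(t,e^{\lambda_1t/m},\dots,e^{\lambda_pt/m})\subset\mathcal F$. This is impossible.

Hence some prime divisor $Z\subset X$ has a nontrivial inertia group in $\operatorname{Gal}(M_0/L_0)$. The Galois group acts faithfully and transitively on the roots of $H$. After conjugation, we obtain an inertia element $\sigma$ above $Z$ with $\sigma g\ne g$. Let $r\ge2$ be the length of the orbit of $g$ under $\sigma$.

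*Step 2: transporting it to the pair $e$.* Extend the substitution $t=t_e$ to an embedding $\iota_e:M_0\to M'$ with $\iota_e(g)=g_e$. Put $M_e=F_0\,\iota_e(M_0)$. Each $M_e$ is Galois over $F_0$, and these fields generate $M'$.

For $e=(u,v)$, let $\pi_e:X^\nu\to X$ take the difference of the $u$-th and $v$-th factors in the group $X$. Replacing the $u$-th factor by this difference is a change of coordinates under which $\pi_e$ becomes a projection. Thus $Z_e=\pi_e^{-1}(Z)$ is a prime divisor, and $M_e/F_0$ is obtained from $M_0/L_0$ by adjoining independent variables. Letting $\sigma$ fix these variables gives an inertia element of $M_e/F_0$ above $Z_e$.

Inertia groups map onto inertia groups in Galois subextensions [24, Ch. I, §7]. So this element lifts to an inertia element $\sigma_e$ of $M'/F_0$ above $Z_e$. The orbit of $g_e$ under $\sigma_e$ has length $r$.

*Step 3: the other pairs are fixed.* A pair $e'\ne e$ has an endpoint outside $e$, and the corresponding factor of $X^\nu$ is unconstrained on $Z_e$. Hence $\pi_{e'}(Z_e)=X$. Every nonzero element of $\iota_{e'}(L_0)$ is therefore a unit along $Z_e$.

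In particular, the monic polynomial $H_{e'}$ has regular coefficients and a unit discriminant along $Z_e$. Its splitting field $M_{e'}$ is unramified there, so $\sigma_e$ acts trivially on $M_{e'}$. Since each $\sigma_e$ acts nontrivially only on its own $M_e$, these automorphisms commute. ∎

### B.3 Proof of Theorem 3

A polynomial relation among the $g_e$ on $Q$ extends to the polydisc by analyticity. If $g$ is transcendental over $\mathcal F$, the result follows from Prop. 1(a) and Lem. 2(b).

Otherwise, suppose that a nonzero multilinear polynomial in the $g_e$ vanishes. Choose one involving the fewest variables, and write it as $H_1g_e+H_0$ with $H_1\ne0$. By minimality, $H_1$ does not vanish as a function. Then $g_e=-H_0/H_1$ is fixed by $\sigma_e$, contrary to Prop. 1(b). Lem. 2(a) now applies. ∎

### B.4 Proof of Theorem 4

Suppose the program makes at most $\mu$ calls on every input. The Baire argument of Lem. 1 does not use a bound on the number of gates. It gives one run that is correct on an open box. All values in this run extend holomorphically to a small polydisc. Decreasing $\mu$ if necessary, assume that this run makes exactly $\mu$ calls.

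Put $K_0=\mathcal F_z$ and $K_j=K_{j-1}(\theta_j)$, where $\theta_j$ is the result of the $j$-th call. For a call to $\sin h$ or $\cos h$, take $\theta_j=e^{\mathrm ih}$ instead. Inductively, each $K_j$ is closed under partial derivatives, and one of the following holds:
$$\partial_u\theta_j\in K_{j-1}\ \text{ for all }u,\qquad\text{or}\qquad\partial_u\theta_j/\theta_j\in K_{j-1}\ \text{ for all }u.\tag{3}$$
The outputs lie in $K_\mu$. By (1), so do all $g_e$.

**Case 1: $g$ is transcendental over $\mathcal F$.** Prop. 1(a) gives $P\le\operatorname{trdeg}_{K_0}K_\mu\le\mu$.

**Case 2: $g$ is algebraic over $\mathcal F$.** We first show that each step of the tower is purely transcendental or cyclic Galois. Suppose $\theta=\theta_j$ is algebraic over $K_{j-1}$, with minimal equation
$$\theta^d+a_1\theta^{d-1}+\dots+a_d=0.$$
Differentiate this equation and use minimality. In the first case of (3), we get $\partial_u(d\theta+a_1)=0$ for all $u$, so $\theta\in K_{j-1}$. In the second case, we get $\partial_u(\theta^d/a_d)=0$ for all $u$, so $\theta^d\in K_{j-1}$. The extension is then cyclic, since $K_{j-1}$ contains all roots of unity.

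Regard $G_j=\operatorname{Gal}(MK_j/K_j)$ as a subgroup of $G_0=\operatorname{Gal}(M/\mathcal F_z)$. A purely transcendental step leaves this group unchanged. After a cyclic step, $G_j$ is normal in $G_{j-1}$, with cyclic quotient $\operatorname{Gal}((MK_{j-1}\cap K_j)/K_{j-1})$.

Let $\Gamma$ be the abelian group generated by the $\sigma_e$. The chain $\Gamma\cap G_j$ has cyclic quotients, so $\Gamma/(\Gamma\cap G_\mu)$ is generated by at most $\mu$ elements. By Prop. 1(b), the action on the $g_e$ defines a surjective homomorphism
$$\Gamma\to(\mathbb Z/r\mathbb Z)^P,\qquad\prod_e\sigma_e^{k_e}\mapsto(k_e\bmod r)_e.$$
Its kernel contains $\Gamma\cap G_\mu$, because every $g_e$ lies in $K_\mu$. Thus $(\mathbb Z/r\mathbb Z)^P$ is generated by $\mu$ elements. This gives $r^P\le r^\mu$, and so $\mu\ge P$. ∎

## Appendix C: Efficient Computation

### C.1 Preliminary

**Fact 5 (Liouville's Theorem [25]).** If $h\in\mathcal F$ has an antiderivative in an elementary extension of $\mathcal F$ with constant field $\mathbb C$, then $h=h_0'+\sum_kc_kh_k'/h_k$ for some $c_k\in\mathbb C$ and $h_k\in\mathcal F$.

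**Fact 6 (Polynomial Arithmetic [20, Chs. 2–3]).** Two complex polynomials of degree at most $n$ can be multiplied in $O(n\log2n)$ operations. One such polynomial can be evaluated at $n$ points in $O(n\log^22n)$ operations.

**Fact 7 (Rectangular Multiplication [11], [10]).** If $m\le L^{0.17}$, an $L\times m$ matrix and an $m\times L$ matrix can be multiplied in $L^2(\log L)^{O(1)}$ arithmetic operations.

**Fact 8 (Analytic Approximation [26, Ch. 8]).** A fixed function that is real-analytic on a closed interval has uniform polynomial approximations of error at most $1/n$ and degree $O(\log2n)$.

A complex arithmetic operation, exponential or logarithm takes $O(1)$ steps on a real machine.

### C.2 Proof of Lemma 3

Elementary towers are closed under differentiation. Near a point of a given piece, the functions $\ell'$ and $\ell-t\ell'$ are therefore elementary. Their derivatives, $\ell''$ and $-t\ell''$, belong to $\mathcal F$.

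By Fact 5, each of these two functions is an element of $\mathcal F$ plus a constant-coefficient combination of logarithms of exponential polynomials. The identity $\ell=(\ell-t\ell')+t\ell'$ gives (2) locally.

Add as breakpoints the finitely many zeros in $[-1,1]$ of the functions $B$. On each new piece, choose continuous branches of the logarithms. The second derivative of the resulting expression is an element of $\mathcal F$ that does not depend on the branches, and it equals $\ell''$. The expression therefore differs from $\ell$ by an affine function, which we add as another term. Differentiating (2) gives the statement about $\ell'$. ∎

### C.3 Proof of Theorem 5

We treat breakpoints as one-point pieces, on which $\ell$ and any chosen value of $\ell'$ are constants. Every exponential polynomial has a separation
$$B(a-b)=\sum_{r=1}^{\rho}\phi_r(a)\psi_r(b),\tag{4}$$
where $\rho$ is constant and the factors are exponential polynomials.

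**Reduction to square problems.** Fix an ordered pair of classes $(i,j)$, and put $n=\min(n_i,n_j)$. Split the larger class into groups of size at most $n$. This produces at most $2\max(n_i,n_j)/n$ problems, each with at most $n$ positive scores $a_p$ and at most $n$ negative scores $b_q$.

If each problem takes $O(n\varphi(n))$ steps, the class pair takes $O(n_j\varphi(n_i)+n_i\varphi(n_j))$ steps. The total is then $O(W[\varphi(n)])$. The same accounting applies separately to calls and to numerical operations.

In each problem, sort the scores and compute all factors in (4) once, using $O(n)$ calls. For a piece $I$, define the *row sums* of a function $h$ by
$$\operatorname{row}_p(h)=\sum_{q:\ a_p-b_q\in I}h(a_p-b_q).$$
The indices $q$ form a contiguous range, and all these ranges can be found by merging. Column sums are defined and computed symmetrically. The identity
$$\sum_{a_p-b_q\in I}(a_p-b_q)\log B(a_p-b_q)=\sum_pa_p\operatorname{row}_p(\log B)-\sum_qb_q\operatorname{col}_q(\log B)$$
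handles the factor $t$ in (2). The gradient consists of signed row and column sums of $\ell'$. By Lem. 3, it suffices to compute row sums of $A/B$ and of $\log B$. Differentiation preserves the single-scale property.

**Exponential polynomials.** By (4), their row sums follow from prefix sums of the values $\psi_r(b_q)$. This takes $O(n)$ numerical operations after sorting, and proves (a).

**One block.** Suppose first that all differences lie in $I$. Given weights $c_q$, we compute, for all $p$,
$$D_p+\eta E_p\equiv\prod_q\big(B(a_p-b_q)+\eta c_q\big)\pmod{\eta^2}.\tag{5}$$
Then $D_p=\prod_qB(a_p-b_q)\ne0$ and $E_p/D_p=\sum_qc_q/B(a_p-b_q)$. Separating $A$ as in (4), we obtain the row sums of $A/B$ from a constant number of choices of the weights.

In the single-scale case, each factor of (5) is a polynomial of bounded degree in $x=a_p$ or $x=e^{\lambda a_p}$. Multiply these polynomials in a balanced tree, modulo $\eta^2$, and evaluate at all the points $x$. By Fact 6, this takes $T(n)=O(n\log^22n)$ operations.

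In general, split the indices $q$ into at most $L=\lceil n/k\rceil$ groups of size at most $k=\lceil n^{1/(10\rho)}\rceil$. For each group, expand
$$\prod_{q\text{ in the group}}\Big(\sum_{r=1}^\rho x_r\psi_r(b_q)+\eta c_q\Big)\pmod{\eta^2}.$$
There are at most $m=(k+1)^\rho=O(n^{0.1})$ monomials in $x_1,\dots,x_\rho$. All expansions, and all monomial values at the points $(\phi_r(a_p))_r$, take $O(nm)$ operations.

Evaluating every group at every point is now a product of an $n\times m$ matrix and an $m\times2L$ matrix. Since $L=\Omega(n^{0.9})$, we have $m\le L^{0.17}$ for large $n$. Thus $O(k)$ applications of Fact 7 suffice. Multiplying the group values takes another $O(nL)$ operations. Altogether,
$$T(n)=O(n^{2-\varepsilon}),\qquad\varepsilon=\frac1{11\rho},$$
where we take the largest $\rho$ among the finitely many terms.

**Several pieces.** Order the $a_p$ increasingly and the $b_q$ decreasingly, so that $a_p-b_q$ is nondecreasing in both indices. Recursively halve both index ranges. Stop at a block when its smallest and largest differences lie in the same piece, and apply the preceding method there.

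Consider the $2^h\times2^h$ grid of blocks at level $h$. Along a diagonal of this grid, every entry of an earlier block is at most every entry of a later block. For a breakpoint $\tau$, each of the conditions $t<\tau$ and $t\le\tau$ therefore splits at most one block per diagonal. Only $O(2^h)$ blocks are visited at level $h$, and the total work is
$$O\Big(\sum_{h=0}^{\lceil\log_2n\rceil}2^h\,T(\lceil n/2^h\rceil)\Big).$$
This is $O(n^{2-\varepsilon})$ in general and $O(n\log^32n)$ in the single-scale case. If one formula holds on all of $[-1,1]$, no subdivision is needed.

**Logarithms and their branches.** For each row and piece, multiply the values $D_p$ from all its blocks and take one principal logarithm. This uses $O(n)$ calls in total. The result differs from $\operatorname{row}_p(\log B)$ by $2\pi\mathrm i\,m_p$ for an integer $m_p$, which we determine exactly.

The function $\vartheta=\operatorname{Im}\log B$ extends real-analytically to the closure of the piece. Indeed, at a real zero $\tau$ of order $d$, the polar part $d/(t-\tau)$ of $B'/B$ is real. It does not contribute to $\vartheta'=\operatorname{Im}(B'/B)$. In particular, $\vartheta$ is bounded and $|m_p|=O(n)$.

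By Fact 8, choose a polynomial $\pi_n$ of degree $O(\log2n)$ with $|\pi_n-\vartheta|\le1/n$ on the piece. The binomial theorem and prefix sums of the powers of $b_q$ give all row sums of $\pi_n$ in $O(n\log^22n)$ operations. Each is within $1$ of $\operatorname{Im}\operatorname{row}_p(\log B)$.

The possible values of this imaginary part are $2\pi$ apart. So the estimate determines $m_p$, and a binary search finds it in $O(\log2n)$ steps. The resulting row sums are exact, and the additional work is within the stated bounds. This proves (b) and (c). ∎
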